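# A SHORT PROOF OF CHIDUME'S THEOREM ON EQUATIONS OF THE MONOTONE TYPE

Claude

*Autonomous unpublished manuscript*

Let $K$ be a nonempty closed convex bounded subset of a real Banach space $E$ whose dual is uniformly convex. Suppose that $T\colon K\to E$ is continuous and monotone (accretive), and that $Sx=f-Tx$ maps $K$ into itself. We give a short proof that the iterates $x_{n+1}=(1-\lambda_n)x_n+\lambda_nSx_n$, with $x_0\in K$, converge strongly to the unique solution of $x+Tx=f$ whenever $0<\lambda_n<1$, $\sum\lambda_n=\infty$ and $\lambda_n\to0$. This contains a theorem of Chidume. The iterates are shown directly to form a Cauchy sequence, so no existence theorem is needed. An error estimate for duals of power type and a result for dissipative maps are also obtained.

## 1. INTRODUCTION

Let $E$ be a real Banach space with uniformly convex dual $E^*$, and let $j\colon E\to E^*$ be its normalised duality mapping. Following [3], we call a map $T\colon K\subseteq E\to E$ *monotone* if

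$$\langle Tx-Ty,\,j(x-y)\rangle\geqslant0\qquad(x,y\in K).\tag{1}$$

These are the accretive operators of Browder [1] and Kato [8]. A map $A$ is *dissipative* if $-A$ is monotone.

Chidume [3, Theorem 1] considered the equation

$$x+Tx=f\tag{2}$$

for a continuous monotone self-map $T$ of a closed convex bounded set $K$, where $Sx=f-Tx$ also maps $K$ into $K$. He proved that, for suitable steps $\lambda_n$, the Mann process [11]

$$x_0\in K,\qquad x_{n+1}=(1-\lambda_n)x_n+\lambda_nSx_n\tag{3}$$

converges strongly to a solution. His proof takes a solution $q$ from the work of Martin [12], estimates $\|x_n-q\|^2$ by an inequality of Reich [14], and solves the resulting recursion.

Later authors shortened the estimate. The simplest proof known to us has three ingredients (see Chang [2], and the unified account of Kohlenbach and Powell [10]):

- an existence theorem of Martin or Deimling [6], which rests on solving a differential equation in $E$;
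- the inequality $\|x+y\|^2\leqslant\|x\|^2+2\langle y,j(x+y)\rangle$, combined with the uniform continuity of $j$ on bounded sets;
- a lemma on recursive inequalities for real sequences.

Most of the difficulty lies in the first ingredient.

The aim of this note is to prove existence and convergence together, by an argument about as long as the known proof of convergence alone. Its only tools are the Hahn–Banach theorem and the definition of uniform convexity. The idea is that if two late iterates are at least $\varepsilon$ apart, then moving one of them a step *backwards* increases their distance by a fixed multiple of the step size. Since $K$ is bounded and $\sum\lambda_n=\infty$, this cannot go on for long.

The argument has two antecedents. Induction on a pair of indices is the method of Crandall and Liggett [4] and Kobayashi [9] for implicit difference schemes. Vigeral [15] used it for (3) with $S$ nonexpansive, and Crandall and Pazy [5] used discrete approximations to solve (2) in general Banach spaces. Secondly, when a solution is given in advance, the one-index form of our backward step is the pattern isolated in [10, Lemma 3.4]. What we add is the observation that one may always lower just one of the two indices, so that no two-index recursion has to be solved. The sufficiency of the condition $\lambda_n\to0$ is already known from the later literature just cited; our contribution is the proof.

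## 2. PRELIMINARIES

For $x\neq0$, let $x^*$ denote the functional with $\|x^*\|=1$ and $\langle x,x^*\rangle=\|x\|$. It exists by the Hahn–Banach theorem. It is unique because $E^*$ is uniformly convex and the sum of two such functionals has norm $2$. Thus $j(x)=\|x\|x^*$, and (1) says that

$$\langle Tx-Ty,(x-y)^*\rangle\geqslant0\qquad(x\neq y).$$

The following fact is classical (compare [8]). We include its proof.

**LEMMA.** *For all nonzero $x,y\in E$,*

$$\|x\|\,\bigl(2-\|x^*+y^*\|\bigr)\leqslant\|x-y\|\,\|x^*-y^*\|.\tag{4}$$

*Consequently, $x\mapsto x^*$ is uniformly continuous on $\{x:\|x\|\geqslant a\}$ for each $a>0$.*

PROOF: Since $\langle y,x^*-y^*\rangle\leqslant0$, the left side of (4) is at most

$$2\|x\|-\langle x,x^*+y^*\rangle=\langle x,x^*-y^*\rangle\leqslant\langle x-y,x^*-y^*\rangle,$$

which proves (4). For $\|x\|\geqslant a$ we obtain $\|x^*+y^*\|\geqslant2-2\|x-y\|/a$. The last assertion now follows from the definition of uniform convexity. ∎

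REMARK 1. The steps in [3] are required to satisfy $\sum\lambda_nb(\lambda_n)<\infty$, where $b$ is a function for which

$$\|x+y\|^2\leqslant\|x\|^2+2\langle y,j(x)\rangle+\max\{\|x\|,1\}\,\|y\|\,b(\|y\|)\qquad(x,y\in E).\tag{5}$$

Leaving aside the trivial case $E=\{0\}$, the choice $x=0$ shows that $b(t)\geqslant t$ for $t>0$. The requirement therefore forces $\sum\lambda_n^2<\infty$, and so $\lambda_n\to0$. We use $b$ only to state the hypothesis of [3].

## 3. MAIN RESULTS

**THEOREM 1.** *Let $E$ be a real Banach space with uniformly convex dual, and let $K\subseteq E$ be nonempty, closed, convex and bounded. Let $T\colon K\to E$ be continuous and monotone, let $f\in E$, and suppose that $Sx=f-Tx$ maps $K$ into $K$. Assume that*

(i) $0<\lambda_n<1$ *for all* $n\geqslant0$;

(ii) $\sum_{n=0}^\infty\lambda_n=\infty$;

(iii) $\lambda_n\to0$.

*Then (2) has exactly one solution in $K$, and the sequence (3) converges strongly to it for every $x_0\in K$.*

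PROOF: Fix $D>\operatorname{diam}K$ and put $v_n=Sx_n-x_n=f-x_n-Tx_n$. Then $x_n\in K$, $\|v_n\|\leqslant D$ and $x_{n+1}=x_n+\lambda_nv_n$. By monotonicity,

$$\langle v_n-v_m,(x_n-x_m)^*\rangle\leqslant-\|x_n-x_m\|\qquad(x_n\neq x_m).\tag{6}$$

Let $\varepsilon>0$. The vectors $y=x_n-x_m$ and $z=x_{n-1}-x_{m-1}$ differ by at most $D(\lambda_{n-1}+\lambda_{m-1})$ in norm. By (iii) and the Lemma, there is an $N$ such that $\|z\|\geqslant3\varepsilon/4$ and $\|y^*-z^*\|\leqslant\varepsilon/(8D)$ whenever

$$n,m>N\quad\text{and}\quad\|x_n-x_m\|\geqslant\varepsilon.\tag{7}$$

For such a pair, (6) applied to $(n-1,m-1)$ gives

$$\langle v_{n-1}-v_{m-1},y^*\rangle\leqslant-\|z\|+2D\|y^*-z^*\|\leqslant-\varepsilon/2.$$

Hence either $\langle v_{n-1},y^*\rangle\leqslant-\varepsilon/4$ or $\langle v_{m-1},y^*\rangle\geqslant\varepsilon/4$. In these two cases we have, respectively,

$$\|x_{n-1}-x_m\|\geqslant\langle y-\lambda_{n-1}v_{n-1},y^*\rangle\geqslant\|x_n-x_m\|+\tfrac{\varepsilon}{4}\lambda_{n-1},$$

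$$\|x_n-x_{m-1}\|\geqslant\langle y+\lambda_{m-1}v_{m-1},y^*\rangle\geqslant\|x_n-x_m\|+\tfrac{\varepsilon}{4}\lambda_{m-1}.$$

So in any pair satisfying (7), *one of the indices can be lowered, from $k+1$ to $k$ say, with a gain in distance of at least $\varepsilon\lambda_k/4$.*

The new distance is still at least $\varepsilon$, so we may repeat this until one index reaches $N$. That index has passed through every value from $\min\{n,m\}$ down to $N$, and the final distance is at most $D$. Therefore (7) implies

$$\frac{\varepsilon}{4}\sum_{k=N}^{\min\{n,m\}-1}\lambda_k\leqslant D.$$

By (ii), this fails once $\min\{n,m\}$ is large enough, and then $\|x_n-x_m\|<\varepsilon$. Thus $\{x_n\}$ is a Cauchy sequence, with limit $q\in K$ say.

By continuity, $v_n\to v=f-q-Tq$. If $v\neq0$, then $\langle v_k,v^*\rangle\to\|v\|>0$, and (ii) gives

$$\langle x_n-x_0,v^*\rangle=\sum_{k<n}\lambda_k\langle v_k,v^*\rangle\to\infty,$$

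although $K$ is bounded. Hence $q+Tq=f$. A second solution $p\neq q$ would give $\langle Tp-Tq,(p-q)^*\rangle=-\|p-q\|<0$, contrary to (1). ∎

**COROLLARY 1.** (Chidume [3, Theorem 1]) *Let $E$ and $K$ be as in Theorem 1, let $T\colon K\to K$ be continuous and monotone, let $f\in K$, and suppose that $Sx=f-Tx$ maps $K$ into $K$. If (i) and (ii) hold and $\sum\lambda_nb(\lambda_n)<\infty$, with $b$ as in (5), then the sequence (3) converges strongly to a solution of (2) in $K$.*

PROOF: Condition (iii) holds by Remark 1. ∎

**COROLLARY 2.** *Let $E=L_p$ or $\ell_p$, $1<p<\infty$, and let $K$, $T$, $f$ and $S$ be as in Theorem 1. If (i) and (ii) hold and $\sum\lambda_n^{\min\{p,2\}}<\infty$, then the sequence (3) converges strongly to the solution of (2).*

PROOF: The dual of $E$ is uniformly convex [7], and $\lambda_n\to0$. ∎

REMARK 2. Continuity was used only to identify the limit, and for this it is enough that $T$ be continuous from the norm topology to the weak topology. (For demicontinuous maps defined on the whole space, compare Morales and Chidume [13].) The inclusion $S(K)\subseteq K$, which [3] builds into the notation $S\colon K\to K$, was used only to keep $\{x_n\}$ in $K$ and $\{v_n\}$ bounded.

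ERROR ESTIMATES: In the setting of Theorem 1, suppose that $E^*$ is of power type $r\geqslant2$. That is, for some $\kappa>0$,

$$2-\|\varphi+\psi\|\geqslant\kappa\|\varphi-\psi\|^r\qquad(\|\varphi\|=\|\psi\|=1).$$

Put $s=r/(r-1)$ and take $\lambda_n=s/(n+1)$ for $n\geqslant2$. We show that

$$\|x_n-q\|=O\bigl(n^{-(s-1)/s}\bigr).\tag{8}$$

Since $s\leqslant2$, this includes the rate $O(n^{-(s-1)/2})$ of [3]. For $L_p$, $1<p<\infty$, one may take $s=\min\{p,2\}$ by [7]. We claim no novelty for (8).

Write $d_n=\|x_n-q\|$ and suppose that $d_{n+1}>0$. Then $d_n>0$ too, because $Sq=q$. Put $\varphi=(x_{n+1}-q)^*$ and $\psi=(x_n-q)^*$. Inequality (4) gives

$$\|\varphi-\psi\|\leqslant\bigl(D\lambda_n/(\kappa d_{n+1})\bigr)^{s-1},$$

and monotonicity gives $\langle Sx_n-q,\psi\rangle\leqslant0$. Hence, with $C=D^s\kappa^{1-s}$,

$$d_{n+1}\leqslant(1-\lambda_n)d_n+\lambda_n\langle Sx_n-q,\varphi-\psi\rangle\leqslant(1-\lambda_n)d_n+C\lambda_n^sd_{n+1}^{1-s}.$$

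Multiplying by $d_{n+1}^{s-1}$ and applying Young's inequality, we obtain

$$d_{n+1}^s\leqslant(1-\lambda_n)^sd_n^s+sC\lambda_n^s,$$

which also holds when $d_{n+1}=0$. For $n\geqslant2$ we have $1-\lambda_n\leqslant n/(n+1)$, so

$$(n+1)^sd_{n+1}^s\leqslant n^sd_n^s+s^{s+1}C.$$

Summing gives $n^sd_n^s=O(n)$, which is (8).

We turn to dissipative maps. The next result contains [3, Theorem 2], where $A$ is assumed to be Lipschitzian.

**THEOREM 2.** *Let $E$, $K$ and $\{\lambda_n\}$ be as in Theorem 1. Let $A\colon K\to E$ be continuous and dissipative, let $\lambda>0$ and $f\in E$, and suppose that $Gx=f+\lambda Ax$ maps $K$ into $K$. Then, for every $x_0\in K$, the iterates $x_{n+1}=(1-\lambda_n)x_n+\lambda_nGx_n$ converge strongly to the unique solution in $K$ of $x-\lambda Ax=f$.*

PROOF: Apply Theorem 1 to $T=-\lambda A$. ∎

REMARK 3. Definition (1) is the one stated in Section 2 of [3] and used in its proofs. The introduction of [3] describes monotonicity by the inequality $\|x-y\|\leqslant\|x-y+t(Tx-Ty)\|$ for *some* $t>0$. Read literally, that condition is too weak for the theorem.

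To see this, let $K$ be the closed unit disc in $\mathbb C=\mathbb R^2$, and take $f=0$ and $Tz=-2e^{i\pi/4}z/(1+|z|)$. Both $T$ and $S$ map $K$ onto $K$. The inverse $T^{-1}w=-e^{-i\pi/4}w/(2-|w|)$ is $2$-Lipschitzian, so the inequality holds with $t=4$. The only solution of (2) is $0$. However, $x_{n+1}=c_nx_n$, where

$$\operatorname{Re}c_n=1-\lambda_n+\frac{\sqrt2\,\lambda_n}{1+|x_n|}.$$

This number is always positive, and it is at least $1$ when $|x_n|\leqslant\sqrt2-1$. Hence $x_n$ does not tend to $0$ unless $x_0=0$.

## REFERENCES

[1] F.E. Browder, 'Nonlinear mappings of nonexpansive and accretive type in Banach spaces', *Bull. Amer. Math. Soc.* **73** (1967), 875–882.

[2] S.-S. Chang, 'On Chidume's open questions and approximate solutions of multivalued strongly accretive mapping equations in Banach spaces', *J. Math. Anal. Appl.* **216** (1997), 94–111.

[3] C.E. Chidume, 'Iterative solution of nonlinear equations of the monotone type in Banach spaces', *Bull. Austral. Math. Soc.* **42** (1990), 21–31.

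[4] M.G. Crandall and T.M. Liggett, 'Generation of semi-groups of nonlinear transformations on general Banach spaces', *Amer. J. Math.* **93** (1971), 265–298.

[5] M.G. Crandall and A. Pazy, 'On the range of accretive operators', *Israel J. Math.* **27** (1977), 235–246.

[6] K. Deimling, 'Zeros of accretive operators', *Manuscripta Math.* **13** (1974), 365–374.

[7] O. Hanner, 'On the uniform convexity of $L^p$ and $l^p$', *Ark. Mat.* **3** (1956), 239–244.

[8] T. Kato, 'Nonlinear semigroups and evolution equations', *J. Math. Soc. Japan* **19** (1967), 508–520.

[9] Y. Kobayashi, 'Difference approximation of Cauchy problems for quasi-dissipative operators and generation of nonlinear semigroups', *J. Math. Soc. Japan* **27** (1975), 640–665.

[10] U. Kohlenbach and T. Powell, 'Rates of convergence for iterative solutions of equations involving set-valued accretive operators', arXiv:1908.06734.

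[11] W.R. Mann, 'Mean value methods in iteration', *Proc. Amer. Math. Soc.* **4** (1953), 506–510.

[12] R.H. Martin Jr., 'A global existence theorem for autonomous differential equations in a Banach space', *Proc. Amer. Math. Soc.* **26** (1970), 307–314.

[13] C.H. Morales and C.E. Chidume, 'Convergence of the steepest descent method for accretive operators', *Proc. Amer. Math. Soc.* **127** (1999), 3677–3683.

[14] S. Reich, 'An iterative procedure for constructing zeros of accretive sets in Banach spaces', *Nonlinear Anal.* **2** (1978), 85–92.

[15] G. Vigeral, 'Evolution equations in discrete and continuous time for nonexpansive operators in Banach spaces', arXiv:0904.2342.
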